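# Tight Error Bounds and a Linear-Time Algorithm for Differentially Private Frequent-Substring Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds a string of length at most $\ell$ over an alphabet of size $\sigma$. The task is to report the frequent substrings under user-level $\varepsilon$-differential privacy, with failure probability $\beta$. The best additive error previously obtained in near-linear time is $O(\frac{\ell\log(n\ell)}{\varepsilon}\log\frac{n\ell}{\beta})$. We reduce it to $O(\frac{\ell}{\varepsilon}\log\frac{n\ell}{\beta})$, with $O(n\ell)$ expected time and $O(n\ell)$ space. This error is optimal whenever $\sigma/\beta\ge(n\ell)^{\Omega(1)}$.

We also determine the optimal error for the other alphabet sizes and confidence levels. For $\varepsilon\le1$, $\beta\le1/3$ and $\varepsilon n\ge\ell+\ln(\sigma/\beta)$, it is
$$\Theta\Big(\frac{\ell}{\varepsilon}\Big(\log\sigma\cdot\log\min\{\ell,\;2+\log_\sigma(\varepsilon n\ell)\}+\log\frac1\beta\Big)\Big).$$
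The mechanism that attains this bound in general is not computationally efficient.

## 1 Introduction

Substrings that recur across many users reveal common phrases, routes and genetic motifs. Publishing them can also expose individual contributors. User-level differential privacy (DP) limits this risk by requiring that no single user's string has much influence on the output.

Bernardini, Bille, Gørtz and Steiner (2025), abbreviated BBGS, showed that the additive error of private frequent-substring mining is $\ell/\varepsilon$ up to polylogarithmic factors. Guo, Holland and Wu (2027), abbreviated GHW, obtained near-linear time. Anonymous (2027) then lowered the overhead to two logarithmic factors, still in near-linear time. The lower bound of BBGS is $\Omega(\min\{n,\ell\log\sigma/\varepsilon\})$, which leaves the following question.

*Which of the remaining logarithmic factors does privacy require?*

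We remove one factor in linear time and determine, up to a constant, how much of the other is necessary.

| Reference | Additive error | Time | Space |
|---|---|---|---|
| BBGS | $O(\frac{\ell\log\ell}{\varepsilon}(\log^2\frac{n\ell}\beta+\log\sigma))$ | $O(n^2\ell^4+\sigma)$ | $O(n^2\ell^4)$ |
| GHW | $O(\frac{\ell\log^2\bar\ell}{\varepsilon}\log^2\frac{n\bar\ell}\beta)$ | $O(n\ell\log\sigma+\sigma)$ | $O(n\ell+\sigma)$ |
| Anonymous (2027) | $O(\frac{\ell\log(n\ell)}{\varepsilon}\log\frac{n\ell}\beta)$ | $O(n\ell\log\ell+\sigma)$ | $O(n\ell+\sigma)$ |
| **Theorem 3.3** | $O(\frac{\ell}{\varepsilon}\log\frac{n\ell}\beta)$ | $O(n\ell)$ | $O(n\ell)$ |
| **Theorem 4.1** | $\Theta(\frac{\ell}{\varepsilon}(\log\sigma\log\kappa+\log\frac1\beta))$ | not polynomial | – |

*Table 1: Here $\bar\ell=\ell(\lceil\log\sigma\rceil+1)$ and $\kappa=\min\{\ell,2+\log_\sigma(\varepsilon n\ell)\}$. The first four rows assume $\varepsilon=O(\log(n\ell))$ and $\sigma\le(n\ell)^{O(1)}$.*

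### 1.1 Our Contributions

Theorem 3.3 has the same hypotheses as the main theorem of Anonymous (2027). It saves a factor $\log(n\ell)$ in error and a factor $\log\ell$ in time. Its error is optimal when the failure probability is inverse-polynomial, and also when the alphabet is polynomially large.

Theorem 4.1 gives matching upper and lower bounds for all alphabets, in the worst case over the threshold. For constant $\sigma$, $\beta$ and $\varepsilon$, the optimal error is $\Theta(\ell\log\min\{\ell,\log n\})$. Thus the error stops growing once $n$ is exponential in $\ell$, and the $\Omega(\ell)$ packing bound is not tight. We leave open whether this optimum can always be reached in polynomial time.

### 1.2 Technical Overview

**Descending Thresholds.** Earlier algorithms proceed from short strings to long ones and divide the privacy budget among $\log\ell$ lengths. We proceed from high frequencies to low ones, dividing the threshold by $3/2$ in each round. A round with a high threshold tolerates proportionally more noise, so the privacy costs form a geometric series.

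Suppose the previous round found the set $U$. A string outside $U$ is too rare to have two frequent one-symbol extensions. The new strings therefore lie on non-branching paths, and each path is searched by one instance of the sparse vector technique (SVT). Every path starts at a string outside $U$ whose interior is in $U$. A user's string contains at most one such substring per center, so it affects at most $2\ell$ paths, counted with multiplicity.

**Beating the Union Bound.** The remaining logarithm comes from a union bound over Laplace noises. To reduce it, we use an exponential mechanism whose penalty for a mistake grows exponentially with the size of the mistake. A packing program caps the total slope of the penalties along every possible user string, which bounds the sensitivity. We show that with high probability no cap is reached.

**The Lower Bound.** We embed a tree of depth $k=\Theta(\kappa)$ in the substrings, give its nodes random frequencies, and raise the frequencies along one root-to-leaf path. A decoder searches for this path by jumping to the most frequent unreported nodes. It gains information at each of $\Theta(\log k)$ jump lengths.

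### 1.3 Comparison with Prior Work

Running SVT along monotone paths of substrings is due to Anonymous (2027). That work selects the paths through dyadic candidate sets, a virtual tree and a heavy-light decomposition. Our algorithm needs none of these. Geometric thresholds were combined with SVT for counting on an explicit tree by Ghazi et al. (2023). Testing a string only after its prefix and suffix have passed is a standard rule, used under DP by Kim et al. (2021).

Lebeda and Wu (2026) recently obtained error $O(\varepsilon^{-1}\log(m/\beta))$ for heavy hitters on a public tree with $m$ nodes. Applied to the trie of all strings, this gives error $O(\frac\ell\varepsilon(\ell\log\sigma+\log\frac1\beta))$. Applied after the dyadic candidate stage, it inherits that stage's error, which is of order $\frac{\ell\log\ell}{\varepsilon}\log\frac{n\ell}\beta$. Our Lemma 4.3 builds on their idea of penalizing only the boundary of the output, and on their encoding of an output by its misclassified boundary. We extend these from trees to the substring order and add the capped nonlinear penalty.

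**Organization.** Section 2 defines the problem. Section 3 gives the linear-time algorithm, and Section 4 states the tight bound and its main lemmas. Appendix A covers further related work, Appendix B collects standard tools, and Appendices C–G contain the proofs.

## 2 Problem Setup

**Notation and Data Model.** Let $\Sigma=\{0,\dots,\sigma-1\}$ and $n,\ell,\sigma\ge2$. Write $\Sigma^{a:b}$ for the strings with length between $a$ and $b$, and $\mathsf e$ for the empty string. A dataset $\mathcal D$ is a list of $n$ strings from $\Sigma^{1:\ell}$. Let $f_x(v)$ be the number of occurrences of $v$ in $x$, and let $f(v)=\sum_{x\in\mathcal D}f_x(v)$. For $t>0$ put
$$F(t)=\{\mathsf e\}\cup\{v\in\Sigma^{1:\ell}:f(v)\ge t\},\qquad\text{so that}\quad |F(t)|\le1+n\ell^2/t .$$

A *right extension* of $v$ is a string $va$ with $a\in\Sigma$. A subset of $\Sigma^{0:\ell}$ is *closed* if it contains $\mathsf e$ and all substrings of its members. We write $u^\infty=uuu\cdots$ and $(a)_+=\max\{a,0\}$.

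**Definition 2.1 (Privacy).** A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]$ for all events $E$, whenever $\mathcal D'$ arises from $\mathcal D$ by replacing one string $x$ with another string $x'$.

**Definition 2.2 (Private frequent-substring discovery).** A mechanism *solves the $(\varepsilon,\beta,\tau,\alpha)$ problem* if it is $\varepsilon$-DP and, on every dataset, its output is correct with probability at least $1-\beta$. An output is *correct* if it contains every $v\in\Sigma^{1:\ell}$ with $f(v)\ge\tau+\alpha$ and no $v$ with $f(v)<\tau-\alpha$.

Following Anonymous (2027), we take $\tau\ge2\alpha$. A smaller threshold is served with error $3\alpha$ by running the mechanism at threshold $2\alpha$. The output is stored as a trie. Running times refer to a word RAM with unit-cost real arithmetic and sampling.

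## 3 Private Search by Descending Thresholds

### 3.1 The Frontier of a Closed Set

The *interior* $w^\circ$ of a string $w$ is obtained by deleting its first and last symbols, with $w^\circ=\mathsf e$ if $|w|\le2$. The *frontier* of a closed set $U$ is
$$\partial U=\{w\in\Sigma^{1:\ell}\setminus U:\ w^\circ\in U\}.$$

**Lemma 3.1 (Frontier sensitivity).** *For closed $U$ and $x\in\Sigma^{1:\ell}$, we have $\sum_{w\in\partial U}f_x(w)\le2\ell$.*

*Proof.* Suppose two distinct occurrences of frontier strings in $x$ have the same center. The shorter lies in the interior of the longer, so it belongs to $U$, a contradiction. There are $2|x|-1$ centers. ∎

**Lemma 3.2 (No branching).** *If $U\supseteq F(t)$ and $v\notin U$, then $v$ has at most one right extension in $F(t/2)$.*

*Proof.* We have $\sum_a f(va)\le f(v)<t$. ∎

### 3.2 The Algorithm

Set
$$\rho=\tfrac32,\quad N=2n^2\ell\sigma,\quad\Lambda=\varepsilon+\ln\frac{N^2}{\beta},\quad\lambda=\frac{\varepsilon}{36\ell},\quad\eta=\frac{2\Lambda}\lambda,\quad\alpha=4\eta .$$
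Let $R\ge1$ be the least integer with $\rho^R\tau>n\ell$. A *thread* is a group of tests that share one threshold noise.

> **Algorithm 1: DescendingThresholds**
>
> 1. Set $S\leftarrow\{\mathsf e\}$.
> 2. For $c=R-1,\dots,0$, set $U\leftarrow S$. Then, for $k=1,\dots,\ell$, test each $w\in\Sigma^k\setminus U$ whose prefix and suffix of length $k-1$ both lie in $S$:
>    - If $w\in\partial U$, open a new thread and draw its noise $Z\sim\mathrm{Lap}(1)$. Otherwise use the thread, and the noise $Z$, of the length-$(k-1)$ prefix of $w$.
>    - Draw $Z_w\sim\mathrm{Lap}(1)$. If $\lambda(\rho^{-c}f(w)-\tau)+Z_w\ge Z$, *accept* $w$ and add it to $S$.
>    - Abort if $|S|>n\ell$, or if some member of $S\setminus U$ has two right extensions in $S$.
> 3. Return $S\setminus\{\mathsf e\}$.

**Theorem 3.3 (Linear-time discovery).** *Let $\varepsilon=O(\log(n\ell))$, $\beta\in(0,1)$ and $\sigma\le(n\ell)^{O(1)}$. Then $\alpha=O(\frac\ell\varepsilon\log\frac{n\ell}\beta)$, and for every $\tau\ge2\alpha$, Algorithm 1 solves the $(\varepsilon,\beta,\tau,\alpha)$ problem. Its output distribution can be sampled exactly in $O(n\ell)$ expected time using $O(n\ell)$ words.*

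The proof is in Appendix C.

## 4 The Optimal Error

Define
$$\kappa=\min\{\ell,\;2+\log_\sigma(\varepsilon n\ell)\},\qquad\alpha_\star=\frac\ell\varepsilon\Big(\ln\sigma\cdot\ln\kappa+\ln\frac1\beta\Big).$$

**Theorem 4.1 (Optimal error).** *There is an absolute constant $C$ with the following properties.*

*(a) If $\varepsilon n\ge1$, $\beta\in(0,1)$ and $\alpha=C\alpha_\star$, then for every $\tau\ge2\alpha$ some mechanism solves the $(\varepsilon,\beta,\tau,\alpha)$ problem.*

*(b) If $\varepsilon\le1$, $\beta\le1/3$ and $\varepsilon n\ge\ell+\ln(\sigma/\beta)$, then there are $\alpha\ge\alpha_\star/C$ and $\tau\ge2\alpha$ for which no mechanism solves the $(\varepsilon,\beta,\tau,\alpha)$ problem.*

Part (a) rests on a classifier for a public family of strings. Its error is doubly logarithmic in the size of the family, provided that few members have a short period.

**Definition 4.2 (Thin families).** For $H\ge1$, a set $V\subseteq\Sigma^{1:\ell}$ is *$H$-thin* if, for every nonempty string $u$, at most $H2^{|u|}$ members of $V$ are prefixes of $u^\infty$.

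**Lemma 4.3 (Classification).** *Let $V$ be public and $H$-thin, and let $\mu=\ln(32\sigma)$. For all $\varepsilon>0$, $\beta\in(0,1)$ and $\tau$, there is an $\varepsilon$-DP mechanism that outputs a subset of $V$. With probability at least $1-\beta$, this subset contains every $v\in V$ with $f(v)\ge\tau+\eta$ and none with $f(v)\le\tau-\eta$, where*
$$\eta=\frac{24\ell}\varepsilon\Big[\ln\frac{2H}\beta+\mu\ln\Big(1+\frac{\ln(1+|V|)}\mu\Big)\Big].$$

Frontiers are always thin. Classifying one frontier per threshold therefore yields a small superset of the frequent strings. This superset need not be thin, so we decide most strings of short period separately.

**Lemma 4.4 (Short periods).** *For all $\varepsilon>0$, $\beta\in(0,1)$ and $\tau\ge0$, there is an $\varepsilon$-DP mechanism that marks some strings as accepted and some as rejected. The unmarked strings of $\Sigma^{1:\ell}$ always form an $8\lceil\log_2\ell\rceil$-thin set. With probability at least $1-\beta$, all accepted strings have $f\ge\tau-\eta$ and all rejected strings have $f\le\tau+\eta$, where $\eta=O(\frac\ell\varepsilon\ln\frac{\sigma\log_2(2\ell)}\beta)$.*

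Appendix D derives part (a) from these lemmas, which are proved in Appendices E and F. Appendix G proves part (b).

## References

Anonymous. An improved error bound for differentially private frequent-substring mining. Submission to ICLR, 2027.

K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

E. Bao, G. Cormode, X. Xiao, and T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075, 2026.

G. Bernardini, P. Bille, I. L. Gørtz, and T. A. Steiner. Differentially private substring and document counting. *Proc. ACM Manag. Data*, 3(2), 2025.

G. Cormode, C. M. Procopiuc, D. Srivastava, and T. T. L. Tran. Differentially private summaries for sparse data. *ICDT*, 2012.

Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.

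C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

M. Farach. Optimal suffix tree construction with large alphabets. *FOCS*, 1997.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16, 1965.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. *ICALP*, 2023.

P. Guo, R. Holland, and H. Wu. Fast and optimal differentially private frequent-substring mining. *ICDT*, 2027. arXiv:2603.09166.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

K. Kim, S. Gopi, J. Kulkarni, and S. Yekhanin. Differentially private n-gram extraction. *NeurIPS*, 2021.

C. J. Lebeda, D. Erb, T. Cebere, and A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756, 2026.

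C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697, 2026.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. *ICDE*, 2010.

# Appendix

## A Related Work

**Heavy Nodes under Approximate DP.** Lebeda et al. (2026) and Bao et al. (2026) classify the heavy nodes of a tree with error sublogarithmic in its height. Their guarantees are for $(\varepsilon,\delta)$-DP.

**Noise Design.** Dagan and Kur (2022) use very light noise tails to avoid a union bound under approximate DP. Appendix E pursues the same goal under pure DP. Appendix F adds noise to hierarchical basis coefficients, as do Xiao et al. (2010). Appendix C skips tests that almost surely fail, in the spirit of the sparse histograms of Cormode et al. (2012).

**Lower Bounds.** Appendix G.1 is a standard packing argument (Hardt and Talwar, 2010). Pairing a randomized tree decoder with group privacy is due to Ghazi et al. (2023). Bairaktari et al. (2026) and Harrison and Leeman (2026) use related arguments for continual counting. Our decoder works across many jump lengths and receives only one output bit per node.

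## B Preliminaries

We use adaptive composition, group privacy and the Laplace mechanism (Dwork and Roth, 2014), together with two further facts.

- If a score $\Phi$ changes by at most $\Delta$ between neighboring datasets, then sampling with probability proportional to $e^{-\Phi}$ is $2\Delta$-DP (McSherry and Talwar, 2007).
- A string with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$ (Fine and Wilf, 1965).

We need the usual SVT analysis in pointwise form.

**Lemma B.1 (SVT).** *Let $a,a'\in\mathbb R^r$ with $\|a-a'\|_\infty\le d$, and let $Z,Z_1,\dots,Z_r$ be independent $\mathrm{Lap}(1)$ variables. Test $i$ accepts if $a_i+Z_i\ge Z$. Fix an outcome in which all tests, except possibly the last, accept. Its probabilities under $a$ and $a'$ differ by a factor of at most $e^{3d}$.*

*Proof.* Decrease $Z$ by $d$. If the last test rejects, also decrease $Z_r$ by $2d$. This translation maps noises that give the outcome under $a$ to noises that give it under $a'$. It changes the density by a factor of at most $e^{3d}$. ∎

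## C Proof of the Linear-Time Theorem

The bound on $\alpha$ follows from the choice of parameters. Note that $\tau\ge8\eta$ and $\eta\ge72\ell$, so $R\le n$. The set $S$ is closed at all times.

**Threads Are Paths.** Consider a tested string $w\notin\partial U$, and let $v$ be its longest proper prefix. Then $w^\circ\in S\setminus U$. Since $v$ contains $w^\circ$, we have $v\notin U$. So $v$ was accepted in the current round, and its thread exists.

The longest proper suffix of $w$ is a right extension of $w^\circ$ in $S$. The algorithm has not aborted, so this extension is unique. Hence $w$ is the only tested string that inherits its thread from $v$. In every execution, therefore, a thread tests strings $w_1,\dots,w_r$ such that:

- $w_1\in\partial U$;
- each $w_{i+1}$ is a right extension of $w_i$;
- all of them, except possibly $w_r$, are accepted.

**Privacy Guarantee.** Fix the full sequence of accept and reject outcomes. It determines the tested strings, their threads, and the output or abort. Different threads use disjoint noise variables, so the probability of the sequence is a product over threads.

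Replace $x$ by $x'$. In a thread that starts at $w_1$, every frequency changes by at most $f_x(w_1)+f_{x'}(w_1)$. By Lemmas B.1 and 3.1, the logarithm of the product changes by at most
$$\sum_{c\ge0}3\lambda\rho^{-c}\cdot4\ell=36\lambda\ell=\varepsilon .$$

**Utility Guarantee.** Each tested string is a right extension of a member of $S$, so a round makes at most $n\ell\sigma$ tests. We may thus read all noises in order from a list of $N$ independent $\mathrm{Lap}(1)$ variables. Let $\mathcal E$ be the event that all $N$ have absolute value below $\Lambda$. Then $\Pr[\neg\mathcal E]\le Ne^{-\Lambda}\le\beta/N$.

Put $\tau_c^\pm=\rho^c(\tau\pm\eta)$. On $\mathcal E$, a test in round $c$ accepts if $f(w)\ge\tau_c^+$ and rejects if $f(w)<\tau_c^-$. We claim that, on $\mathcal E$, round $c$ does not abort and ends with
$$F(\tau_c^+)\subseteq S\subseteq F(\tau_c^-).\tag{1}$$

The initial set satisfies (1) with $c=R$. Assume (1) for $c+1$. Throughout round $c$ we have $S\subseteq F(\tau_c^-)$, so $|S|\le1+n\ell^2/(7\eta)\le n\ell$. Since $\tau\ge7\eta$, we have $\tau_c^-\ge\tau_{c+1}^+/2$, and Lemma 3.2 rules out the second abort condition. By induction on length, every string of $F(\tau_c^+)\setminus U$ is tested and accepted. This proves (1), and the case $c=0$ gives correctness.

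**Running Time and Space.** Build the suffix tree of the dataset, with occurrence counts, in $O(n\ell)$ time (Farach, 1997). Store its transitions in a hash table. Then decide whether $\mathcal E$ holds by flipping a coin of bias $(1-e^{-\Lambda})^N$.

*Suppose $\mathcal E$ holds.* The noises are then independent Laplace variables conditioned on $(-\Lambda,\Lambda)$, and we draw them on demand. No abort occurs, so tests of equal length do not affect each other. Strings outside $F(\tau_c^-)$ are rejected in round $c$, and skipping them does not change the output distribution.

Extract the uncompressed trie of $F(\tau_0^-)$ from the suffix tree. It has at most $n\ell$ nodes. Compute its suffix links from the top down by hashing: for nonempty $v$, the link of $va$ is the $a$-child of the link of $v$. By successive filtering, list each $F(\tau_c^-)$ in order of length. Round $c$ scans its list and spends $O(1)$ time per string, using the parent and the suffix link. The total cost is
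$$O\Big(\sum_{c<R}\big(1+n\ell^2/\tau_c^-\big)\Big)=O(n\ell).$$

*Suppose $\mathcal E$ fails.* Sample the index of the first noise with absolute value at least $\Lambda$, which has a truncated geometric law. Given this index, the noises are again independent and can be drawn on demand.

Now run Algorithm 1 literally. Keep $S$ as a hashed trie with one list per length. Each node stores its suffix link and its position in the suffix tree, if it has one. Each pair $(v,a)\in S\times\Sigma$ costs $O(1)$ expected time per round. The run takes $O(N)$ expected time and $O(n\ell)$ words. It occurs with probability at most $1/N$, so it adds $O(1)$ to the expected time.

In both cases, radix sorting puts the output trie into a canonical form in $O(n\ell)$ time. ∎

## D Proof of the Upper Bound

We prove Theorem 4.1(a). The mechanism has three stages, each with privacy budget $\varepsilon/3$ and failure probability $\beta/3$.

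**Frontiers Are 1-Thin.** Let $|u|=p$, and let $w$ be the shortest prefix of $u^\infty$ in $\partial U$. The string $w$ occurs again at position $p+1$. Any prefix longer than $|w|+p$ therefore contains $w\notin U$ in its interior, and is not in $\partial U$. This leaves at most $p+1\le2^p$ prefixes.

**Two Estimates.** Suppose $V\subseteq\Sigma^{1:\ell}$ and $|V|\le3\sigma^2\varepsilon n\ell$. Then $1+|V|\le(32\sigma)^\kappa$, so
$$\mu\ln\big(1+\ln(1+|V|)/\mu\big)\le\mu\ln(1+\kappa)=O(\ln\sigma\ln\kappa).\tag{2}$$
Moreover, $\varepsilon n\ge1$ gives $\kappa\ge\max\{2,\log_\sigma\ell\}$, and hence
$$\ln\log_2(2\ell)=O(\ln\sigma\ln\kappa).\tag{3}$$

**Stage 1: Candidates.** Let $\theta_c=(3/2)^c\tau/2$. Choose $R$ with $\theta_R>n\ell$, and set $U_R=\{\mathsf e\}$. For $c=R-1,\dots,0$, apply Lemma 4.3 to $\partial U_{c+1}$ with threshold $\theta_c$, privacy parameter $(4/5)^c\varepsilon/15$ and failure probability $2^{-c}\beta/6$. Call the result $B_c$, and put
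$$U_c=\{w\in\Sigma^{0:\ell}:\text{ every substring of }w\text{ that lies in }\partial U_{c+1}\text{ lies in }B_c\}.$$
This set is closed and contains $U_{c+1}$. The privacy parameters sum to at most $\varepsilon/3$, and the failure probabilities to at most $\beta/3$.

Suppose no call fails. We show by downward induction that
$$U_c\supseteq F(\tfrac98\theta_c),\qquad|U_c|\le1+\sum_{i\ge c}\frac{16\,n\ell^2}{7\theta_i}.\tag{4}$$
This holds for $c=R$. For large $C$ we have $\theta_0\ge\alpha\ge7\ell/\varepsilon$, so the size bound in (4) is at most $1+\varepsilon n\ell$.

Assume (4) for $U=U_{c+1}$. Then $|\partial U|\le\sigma+\sigma^2|U|\le3\sigma^2\varepsilon n\ell$. By (2), call $c$ has error $O((5/4)^c(1+c)\alpha_\star)$, which is at most $\theta_c/8$ for large $C$. Thus
$$\partial U\cap F(\tfrac98\theta_c)\subseteq B_c\subseteq F(\tfrac78\theta_c).$$
The first inclusion gives $U_c\supseteq F(\frac98\theta_c)$. The second, with Lemma 3.1, gives $|B_c|\le16n\ell/(7\theta_c)$.

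It remains to show $|U_c\setminus U|\le\ell|B_c|$. Let $w\in U_c\setminus U$, and let $v$ be its shortest suffix outside $U$. If $wa\in U_c$, then $va\in\partial U$, so $va\in B_c$. Since $U\supseteq F(\frac{27}{16}\theta_c)$ and $\frac78>\frac{27}{32}$, Lemma 3.2 allows at most one such symbol $a$. Furthermore, the shortest prefix of $w$ outside $U$ lies in $\partial U$, and hence in $B_c$. So $w$ is determined by that prefix and by $|w|$. This proves (4).

**Stages 2 and 3: Decisions.** Run Lemma 4.4 with threshold $\tau$, and let $V$ consist of the unmarked nonempty strings of $U_0$. Apply Lemma 4.3 to $V$ with threshold $\tau$ and $H=8\lceil\log_2\ell\rceil$. Output its result together with the accepted strings.

The mechanism is $\varepsilon$-DP by composition. By (2) and (3), both stages have error $O(\alpha_\star)$, which is below $\alpha$ for large $C$. A string with $f\ge\tau+\alpha$ lies in $U_0$ and is not rejected, so it is either accepted or selected from $V$. A string with $f<\tau-\alpha$ is neither accepted nor selected. ∎

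## E Classifying a Thin Family

We prove Lemma 4.3. Order $V$ by the substring relation. An *antichain* is a set of pairwise incomparable members. A *downset* is a set that contains every member of $V$ lying below one of its elements.

### E.1 Bundles

For $1\le p\le\ell$, a *$p$-bundle* is a subset of $V$ of the form $\{u^\infty[a_i..b_i]:1\le i\le r\}$, where
$$u\in\Sigma^p,\qquad1=a_1<\dots<a_r\le p,\qquad b_1<\dots<b_r<b_1+p .$$
It has at most $p$ elements. There are $\sigma^p$ choices of $u$ and, by thinness, at most $H2^p$ choices of $b_1$. The other endpoints can be chosen in at most $4^p$ ways. So there are at most $H(8\sigma)^p$ $p$-bundles. Define the public polytope
$$Y=\Big\{y\in\mathbb R_{\ge0}^V:\ \sum_{v\in W}y_v\le2p\ \text{ for every }p\text{ and every }p\text{-bundle }W\Big\}.$$
It is compact, because $\{v\}$ is a $|v|$-bundle.

**Lemma E.1.** *For every antichain $A$, every $x\in\Sigma^{1:\ell}$ and every $y\in Y$, we have $\sum_{v\in A}f_x(v)\le\ell$ and $\sum_{v\in A}y_vf_x(v)\le2\ell$.*

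*Proof.* Among the occurrences of members of $A$ in $x$, none contains another. They can therefore be listed as intervals $[a_1,b_1],\dots,[a_r,b_r]$ with both endpoints strictly increasing. In particular, $r\le\ell$.

We show by induction on $|x|$ that any list of intervals with strictly increasing endpoints, spelling $v_1,\dots,v_r\in V$, satisfies $\sum_iy_{v_i}\le2|x|$. The empty list is trivial. If the $v_i$ are distinct, they form a bundle with $u=x[a_1..|x|]$, and the claim follows.

Otherwise choose $i<j$ with $v_i=v_j$ and $j-i$ minimal. Let $p=a_j-a_i=b_j-b_i$ and $u=x[a_i..a_j-1]$. The string $x[a_i..b_j]=uv_i$ begins with $v_i$, so it is a prefix of $u^\infty$. Hence the distinct strings $v_i,\dots,v_{j-1}$ form a $p$-bundle, and they contribute at most $2p$.

Delete this copy of $u$ from $x$. The first $b_i$ symbols do not change, because $v_j=v_i$. Intervals $1,\dots,i-1$, followed by intervals $j,\dots,r$ shifted left by $p$, form a list of the same kind in the shorter string. By induction they contribute at most $2(|x|-p)$. ∎

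### E.2 The Mechanism

Let $\lambda=\varepsilon/(24\ell)$ and $t=\ln(2H/\beta)$. Define the convex, continuously differentiable function
$$\psi(y)=0\quad(0\le y\le1),\qquad\psi(y)=\mu\,(y\ln y-y+1)\quad(y\ge1).$$
Given a downset $S$, put $\delta_v=\lambda(\tau-f(v))$ for $v\in S$, and $\delta_v=\lambda(f(v)-\tau)$ for $v\notin S$. For an antichain $A$, let
$$\Psi(A)=\sum_{v\in A}(\delta_v)_++\max_{y\in Y,\ \operatorname{supp}y\subseteq A}\ \sum_{v\in A}\big[y_v(\delta_v-t)-\psi(y_v)\big].\tag{5}$$
The mechanism samples a downset $S$ with probability proportional to $e^{-\Phi(S)}$, where
$$\Phi(S)=\Psi(\max S)+\Psi(\min(V\setminus S)).$$
Here $\max$ and $\min$ denote the sets of maximal and minimal elements.

**Privacy Guarantee.** Replacing $x$ by $x'$ changes $\delta_v$ by at most $\lambda(f_x(v)+f_{x'}(v))$. By Lemma E.1, each $\Psi$ changes by at most $2\lambda\ell+4\lambda\ell$. So $\Phi$ has sensitivity at most $12\lambda\ell=\varepsilon/2$.

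### E.3 Utility

Fix the dataset, and let $F=\{v\in V:f(v)\ge\tau\}$, which is a downset. The *defects* of $S$ are the elements of the two antichains
$$A^+=(\max S)\setminus F,\qquad A^-=\min(V\setminus S)\cap F .$$
A defect has $\delta_v=\lambda|f(v)-\tau|$. Every other element of $\max S$ or $\min(V\setminus S)$ has $\delta_v\le0$ and contributes nothing to (5). Thus $\Phi(S)=\Psi(A^+)+\Psi(A^-)$.

**Lemma E.2 (Removing defects).** *A downset is determined by its set of defects. Every subset of a set of defects is the set of defects of some downset.*

*Proof.* Write ${\downarrow}$ and ${\uparrow}$ for downward and upward closure in $V$. Since $F$ is a downset, $S\setminus F=({\downarrow}A^+)\setminus F$ and $F\setminus S=({\uparrow}A^-)\cap F$. This proves the first claim.

For $B^\pm\subseteq A^\pm$, the set $S'=(F\cup{\downarrow}B^+)\setminus{\uparrow}B^-$ is a downset. The sets ${\downarrow}B^+\subseteq S$ and ${\uparrow}B^-\subseteq V\setminus S$ are disjoint. Hence $S'\setminus F=({\downarrow}B^+)\setminus F$ and $F\setminus S'=({\uparrow}B^-)\cap F$. The defects of $S'$ are the maximal elements of the first set and the minimal elements of the second. These are $B^+$ and $B^-$. ∎

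For a fixed set $W$, removing the defects in $W$ is therefore an injection $S\mapsto S\ominus W$ on the downsets whose defects include $W$. Comparing weights along this injection gives, for every $\Gamma$,
$$\Pr\big[W\text{ consists of defects of }S,\text{ and }\Phi(S)-\Phi(S\ominus W)\ge\Gamma\big]\le e^{-\Gamma}.\tag{6}$$

**Lemma E.3 (Gain).** *Let $y$ attain the maximum in (5). Let $W\subseteq A$ be nonempty, with $y_v>1$ for all $v\in W$. Then $\Psi(A)-\Psi(A\setminus W)\ge t+\mu\sum_{v\in W}(y_v-1)$.*

*Proof.* Decreasing a positive coordinate preserves feasibility. So $\delta_v-t\ge\psi'(y_v)>0$ for $v\in W$, and the first sum in (5) drops by at least $t$.

Let $G$ be the concave objective in (5), and let $y'$ be optimal for $A\setminus W$. The point $y'$ is feasible for $A$, so $\langle\nabla G(y),y'-y\rangle\le0$. Therefore
$$G(y)-G(y')\ge\sum_{v\in A}\big[\psi(y'_v)-\psi(y_v)-\psi'(y_v)(y'_v-y_v)\big].$$
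Each term is nonnegative by convexity. For $v\in W$ we have $y'_v=0$, and the term equals $y_v\psi'(y_v)-\psi(y_v)=\mu(y_v-1)$. ∎

Suppose $S$ violates the conclusion of Lemma 4.3. By monotonicity of $f$, it has a defect $v$ with $\delta_v\ge\lambda\eta$. Let $A\in\{A^+,A^-\}$ contain $v$, and let $y$ be optimal for $A$.

*Case 1: the constraint of some $p$-bundle $W_0$ is tight at $y$.* Let $W=\{w\in W_0:y_w>1\}$. Then $\sum_{w\in W}(y_w-1)\ge2p-|W_0|\ge p$. By Lemma E.3, removing $W$ gains at least $t+\mu p$. There are at most $H(16\sigma)^p$ subsets of $p$-bundles. By (6), this case has probability at most
$$\sum_{p\ge1}H(16\sigma)^p(32\sigma)^{-p}e^{-t}=\beta/2 .$$

*Case 2: no bundle constraint is tight at $y$.* Then $y_v$ can be increased, so optimality gives
$$\psi'(y_v)\ge\delta_v-t\ge\mu\ln\big(1+\ln(1+|V|)/\mu\big).$$
It follows that $\mu(y_v-1)\ge\ln(1+|V|)$. By Lemma E.3, removing $\{v\}$ gains at least $t+\ln(1+|V|)$. By (6) and a union bound over $v$, this case has probability at most $e^{-t}\le\beta/2$.

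This proves Lemma 4.3. ∎

## F Strings of Short Period

We prove Lemma 4.4. Let $p_0=\lceil\log_2\ell\rceil$ and $\lambda=\varepsilon/(24\ell)$, and let $j_0$ be the power of two in $[4p_0,8p_0)$. A string is *primitive* if it is not a power of a shorter string. Choose one *root* from each rotation class of primitive strings of length at most $p_0$.

**Runs.** A *run* of a root $u$ in $x$ is an occurrence of $u^r$, with $r\ge j_0$, that cannot be extended by a full copy of $u$ on either side. We call $r$ its exponent. For $j\ge j_0$,
$$f_x(u^j)=\sum_{\text{runs of }u\text{ in }x}(r+1-j)_+.\tag{7}$$

Suppose two runs share at least $2p_0$ positions. By the Fine–Wilf theorem and primitivity, their roots have equal length. The roots are then rotations of each other, so they are equal. The rotations of a primitive string are distinct, so the two runs are aligned. By maximality they coincide.

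Distinct runs thus become disjoint once the first $2p_0$ positions of each are dropped. Every run has length at least $4p_0$, so
$$\sum_{\text{all runs in }x}r|u|\le2\ell.\tag{8}$$

**The Mechanism.** For each root $u$, let $p=|u|$ and $g(j)=f(u^j)$, and do the following.

1. Apply the tests of Lemma B.1 to $\lambda p\,(g(j)-\tau)$ for $j=j_0,2j_0,4j_0,\dots$, stopping at the first rejection. Reject any $j>\ell$ without a test. If $j_0$ is rejected, set $j_u=j_0-1$ and stop. Otherwise let $a$ be the last accepted value.
2. Release $g(a)$ and $g(2a)$ with Laplace noise of scale $1/(\lambda p)$. For $0\le d<\log_2a$, split $[a,2a]$ into $2^d$ equal intervals. For each such interval $[b,b']$, release $g(\frac{b+b'}2)-\frac{g(b)+g(b')}2$ with Laplace noise of scale $2^{-d/2}/(\lambda p)$.
3. Reconstruct an estimate $\tilde g$ on the integers of $[a,2a]$, midpoint by midpoint. Let $j_u$ be the largest $j\in[a,2a-1]$ such that $j=a$ or $\tilde g(j)\ge\tau$.

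Accept every substring of $u^{j_u}$, for each root with $j_u\ge j_0$. Reject every other string that contains $u^{j_u+1}$ for some root $u$.

**Privacy Guarantee.** Let $m_u$ be the sum of the exponents of the runs of $u$ in the two exchanged strings. By (7), each $g(j)$ changes by at most $m_u$. So Step 1 changes log-probabilities by at most $3\lambda pm_u$.

A run of exponent $r$ affects the midpoint coefficient of $[b,b']$ only if $b<r+1<b'$. This happens for at most one interval per depth, and it implies $r\ge a$. The effect is at most $(b'-b)/4\le2^{-d}r/4$. So Step 2 costs at most
$$\lambda pm_u\Big(2+\tfrac14\sum_{d\ge0}2^{-d/2}\Big)\le3\lambda pm_u.$$
By (8), the total over all roots is at most $6\lambda\cdot4\ell=\varepsilon$.

**Utility Guarantee.** Allot the failure probability $\beta_u=\beta(2\sigma)^{-p}$ to the root $u$. These sum to at most $\beta$.

Step 1 and the two endpoints use $O(p_0)$ noises. Except with probability $\beta_u/2$, they cause errors of $O(\ln(2p_0/\beta_u)/(\lambda p))$. Except with a further probability $\beta_u/2$, every noise at every depth $d$ has magnitude at most $2^{-d/2}\ln(4^{d+1}/\beta_u)/(\lambda p)$.

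The reconstruction error is at most the larger endpoint noise plus the sum, over $d$, of the largest noise at depth $d$. Since $\ln(1/\beta_u)/p\le\ln(2\sigma/\beta)$, all errors are at most $\eta=O(\lambda^{-1}\ln(2\sigma p_0/\beta))$. Hence $g(j_u+1)\le\tau+\eta$, and $g(j_u)\ge\tau-\eta$ whenever $j_u\ge j_0$. Monotonicity of $f$ extends these bounds to all marked strings.

**Thinness.** Let $w$ be a nonempty string. If $|w|>p_0$, then $w^\infty$ has only $\ell\le2^{|w|}$ prefixes in $\Sigma^{1:\ell}$. Otherwise its prefixes are substrings of $u^\infty$ for a root $u$ of length $p\le|w|$.

Those of length at least $(j_u+2)p$ contain $u^{j_u+1}$, so they are marked. If $j_u\ge j_0$, those of length at most $(j_u-1)p$ lie inside $u^{j_u}$, so they are marked too. At most $\max\{3,j_0+1\}\,p\le8p_02^{|w|}$ remain. ∎

## G Proof of the Lower Bound

We prove Theorem 4.1(b). A *neutral* user holds the one-symbol string $1$.

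### G.1 A Packing Bound

Let $\Gamma=\ln(\sigma(1-\beta)/\beta)>1$, and let $s$ be the largest integer below $\Gamma/\varepsilon$. Then $\Gamma/(2\varepsilon)\le s\le n$. Put $\alpha=s(\ell-1)/3$ and $\tau=2\alpha$.

For $a\in\Sigma$, let $E_a$ be the event that the output contains $aa$ and no $bb$ with $b\ne a$. If $s$ users hold $a^\ell$ and the rest are neutral, a solution gives $E_a$ probability at least $1-\beta$. On the all-neutral dataset, the events $E_a$ are disjoint failures. Group privacy yields $\beta\ge\sigma e^{-\varepsilon s}(1-\beta)$, which contradicts $\varepsilon s<\Gamma$.

So error $\Omega(\frac\ell\varepsilon\ln\frac\sigma\beta)$ is necessary. It remains to prove the bound $\Omega(\frac\ell\varepsilon\ln\sigma\ln\kappa)$ when $\kappa$ exceeds a large constant.

Let $k=16^J$ be the largest power of $16$ that is at most $\min\{\ell/4,\frac13\log_\sigma(\varepsilon n)\}$. Since $\varepsilon n\ge\ell$, we have $k=\Omega(\kappa)$. We may therefore assume that $J$ is large.

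### G.2 A Decoder for a Planted Path

View $T=\Sigma^{1:k}$ as the non-root nodes of a tree ordered by prefixes. A *labeling* is a map $z:T\to\mathbb Z\cup\{-\infty\}$. Let $\mathbf 1_x$ be the indicator of the nonempty prefixes of $x$. For $i\ge1$ and $|u|+i\le k$, put
$$M_i(u)=\max_{y\in\Sigma^i}z(uy).$$
Call $z$ *regular* if $z\le J/8$ everywhere and $M_i(u)\ge1$ whenever $i\ge\sqrt k$.

**Lemma G.1 (Decoder).** *One can assign to each labeling $z$ a probability distribution $q(\cdot\mid z)$ on $\Sigma^k$ so that every regular $z$ satisfies*
$$\sum_{x\in\Sigma^k}q(x\mid z+\mathbf 1_x)\ge\sigma^{k/64}.$$

*Proof.* Let $g_j=4^{J+j}$ for $0\le j\le J$, so that $g_0=\sqrt k$ and $g_J=k$. For $|u|+g_j\le k$ we define a distribution $q_j(\cdot\mid u,z)$ on $\Sigma^{g_j}$. Let $q_0$ be uniform. For $j\ge1$, write $g=g_{j-1}$, and let $q_j$ choose between two moves with equal probability.

- *Walk.* Make four successive draws from $q_{j-1}$, each starting at the node reached so far.
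- *Jump.* Choose $i\in\{g+1,\dots,2g\}$ uniformly. Take the lexicographically first $y\in\Sigma^i$ that maximizes $z(uy)$, and append $4g-i$ uniform symbols.

By induction, $q_j$ gives each string probability at most $\sigma^{-g_j/2}$, and it reads only the labels on $u\Sigma^{1:g_j}$. We take $q=q_J(\cdot\mid\mathsf e,\cdot)$.

Fix a regular $z$, and define
$$\omega_j(u,y)=q_j(y\mid u,z+\mathbf 1_{uy}),\qquad N_j(u)=\sum_{y}\omega_j(u,y),\qquad h_j(u)=\sum_{i=1}^{g_j}(M_i(u))_+ .$$
We claim that
$$\log_\sigma N_j(u)\ge\frac{jg_j/4-h_j(u)}{4J}-(4^j-1).\tag{9}$$
For $j=0$ this holds because $N_0=1$. For $j\ge1$, let $X$ be the set of strings $y$ with $g<|y|\le2g$ and $z(uy)=M_{|y|}(u)$. These maxima are finite by regularity.

*Case 1: $|X|\ge2g\sigma^{g/4}$.* Raising a path through $uy$, for $y\in X$, makes $y$ the unique maximizer of its length. Summed over the completions of $y$, jumps of length $|y|$ therefore contribute $1/(2g)$ to $N_j(u)$. Hence $N_j(u)\ge\sigma^{g/4}$. The right side of (9) is at most $jg/(4J)\le g/4$, so (9) holds.

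*Case 2: $|X|<2g\sigma^{g/4}$.* Call $y_1\in\Sigma^g$ *ordinary* if it is not a prefix of a member of $X$. The other strings $y_1$ have total weight $\sum\omega_{j-1}(u,y_1)\le2g\sigma^{-g/4}$. The induction hypothesis and $h_{j-1}(u)\le gJ/8$ give
$$N_{j-1}(u)\ge\sigma^{-g/32-g/4^J}\ge\sigma^{-g/16}.$$
Since $g\ge64$, the ordinary strings carry at least half of $N_{j-1}(u)$.

Because $q_{j-1}$ reads only the labels within distance $g$ below its starting node, the walk gives
$$\omega_j(u,y_1y_2y_3y_4)\ge\frac12\prod_{m=1}^4\omega_{j-1}(uy_1\cdots y_{m-1},\,y_m).$$
We always have $M_i(uy_1\cdots y_{m-1})\le M_{(m-1)g+i}(u)$. If $y_1$ is ordinary and $i\le g$, integrality gives the stronger bound $M_i(uy_1)\le M_{g+i}(u)-1$. The right side is nonnegative by regularity. So for ordinary $y_1$,
$$\sum_{m=1}^4h_{j-1}(uy_1\cdots y_{m-1})\le h_j(u)-g,$$
and each of the four terms has been bounded independently of $y_1,y_2,y_3$.

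Now sum over $y_4$, $y_3$, $y_2$ and ordinary $y_1$, in this order, applying the induction hypothesis each time. The two factors $\frac12$ cost at most $\sigma^{-2}$. We obtain
$$\log_\sigma N_j(u)\ge\frac{(j-1)g-h_j(u)+g}{4J}-4(4^{j-1}-1)-2,$$
which implies (9).

Finally, $h_J(\mathsf e)\le kJ/8$, so (9) gives $\log_\sigma N_J(\mathsf e)\ge k/32-\sqrt k\ge k/64$. ∎

### G.3 Embedding the Tree in Substrings

Set
$$r=\Big\lfloor\frac\ell{4k}\Big\rfloor,\qquad s=\Big\lfloor\frac{k\ln\sigma}{256\,\varepsilon}\Big\rfloor,\qquad L=512k+1,\qquad b=\sigma L|T|.$$
For $v=v_1\cdots v_m\in T$, let $\langle v\rangle=1v_11v_2\cdots1v_m1$, and define
$$P_v=0^{k+2-m}\langle v\rangle,\qquad X_v=(0^{k+1}\langle v\rangle)^r,\qquad Y_v=(P_v)^r .$$
All of these strings have length at most $\ell$.

Consider a string $(0^a\langle v\rangle)^r$ with $a\ge2$. The substring $001$ occurs only where a block $0^a$ meets $\langle v\rangle$. Also, $\langle w\rangle$ ends in $1$ and avoids $00$, so it cannot run past the end of $\langle v\rangle$. Thus $P_w$ occurs $r$ times if $w$ is a prefix of $v$ and $k+2-|w|\le a$, and otherwise it does not occur. In particular:

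- $X_v$ contains $P_w$ exactly when $w$ is a prefix of $v$;
- $Y_v$ contains $P_w$ exactly when $w=v$.

For $\xi\in\{1,\dots,L\}^T$, build a dataset $\mathcal D_\xi$ as follows. Let $d_v$ be the size of the subtree rooted at $v$.

- For each $v\in T$, reserve $s(\sigma+1)L$ users. The first $s(\sigma L+\xi_v-\sum_a\xi_{va})$ of them hold $X_v$, where the sum is empty at leaves.
- For each $v\in T$, another $s\sigma L(|T|-d_v)$ users hold $Y_v$.
- All remaining users are neutral.

For large $k$ this needs at most $3s\sigma L|T|^2\le\sigma^{3k}/\varepsilon\le n$ users. The counts telescope over each subtree, which gives
$$f(P_v)=rs(b+\xi_v).$$
Let $x$ be a leaf such that $\xi+\mathbf 1_x$ stays in range. Passing from $\xi$ to $\xi+\mathbf 1_x$ changes only the number of copies of $X_x$. The two datasets therefore differ in exactly $s$ users.

Let $K=\lfloor J/8\rfloor$, and define $\tau$ and $\alpha$ by
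$$\tau-\alpha=rs(b+2),\qquad\tau+\alpha=rs(b+K+1).$$
Then $\tau\ge2\alpha$, and $\alpha=rs(K-1)/2=\Omega(\frac\ell\varepsilon\ln\sigma\ln\kappa)$. A correct output omits $P_v$ when $\xi_v=1$ and contains $P_v$ when $\xi_v>K$.

### G.4 The Contradiction

Suppose $\mathcal M$ solves the $(\varepsilon,\beta,\tau,\alpha)$ problem. Draw the coordinates of $\xi$ independently, with $\Pr[\xi_v=i]$ proportional to $\sigma^{-i/256}$. Let $\pi(\xi,S)$ be the joint law of $\xi$ and $S=\mathcal M(\mathcal D_\xi)$. Define the labeling
$$z_{\xi,S}(v)=\xi_v\ \text{ if }P_v\notin S,\qquad z_{\xi,S}(v)=-\infty\ \text{ otherwise}.$$

Call $(\xi,S)$ *good* if the following conditions hold:

1. $S$ is correct for $\mathcal D_\xi$.
2. Every $\xi_v$ is smaller than $L$.
3. Every $u$ with $|u|\le k-\sqrt k$ has a descendant $v$ at distance $\sqrt k$ with $\xi_v=1$.

We have $\Pr[\xi_v=L]\le\sigma^{-2k}$ and $\Pr[\xi_v=1]\ge1-2^{-1/256}>1/400$. For large $k$, the probability of a good pair is therefore at least
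$$\tfrac23-2\sigma^{-k}-2\sigma^k\exp(-\sigma^{\sqrt k}/400)\ge\tfrac12 .$$

For a good pair, $z_{\xi,S}$ is regular. Indeed, condition 1 gives $z_{\xi,S}\le K$. Conditions 1 and 3, applied to a descendant of $u$ at distance $i-\sqrt k$, give $M_i(u)\ge1$.

For every leaf $x$ we also have $z_{\xi+\mathbf 1_x,S}=z_{\xi,S}+\mathbf 1_x$. The form of the prior and group privacy give
$$\pi(\xi+\mathbf 1_x,S)\ge\sigma^{-k/256}e^{-\varepsilon s}\pi(\xi,S)\ge\sigma^{-k/128}\pi(\xi,S).$$

The map $(\xi,S,x)\mapsto(\xi+\mathbf 1_x,S,x)$ is injective. Lemma G.1 now yields
$$1=\sum_{\xi',S,x}\pi(\xi',S)\,q(x\mid z_{\xi',S})\ \ge\ \sigma^{-k/128}\sum_{(\xi,S)\text{ good}}\pi(\xi,S)\sum_xq(x\mid z_{\xi,S}+\mathbf 1_x)\ \ge\ \tfrac12\,\sigma^{k/128}.$$
This is false for large $k$. Taking the larger of this value of $\alpha$ and the one from Appendix G.1 proves Theorem 4.1(b). ∎
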